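# To Explore or to Let Explore? A Harmonic Limit on Delegation in Ad Hoc Teams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the teacher–learner bandit of Stone and Kraus, a teacher that knows every payoff distribution guides a greedy teammate. We ask what happens when the teacher must also learn the means of the shared arms. The arms are Bernoulli or unit-variance normal, with distinct means, and the teacher must have subpolynomial regret on every instance. Each inferior arm then needs logarithmically many pulls, and these cost less when the teammate makes them.

We prove that, on average over the placements of the arms, the teammate can supply at most a 1/i share of the pulls needed by the i-th best arm. The constant 1/i cannot be improved. A single teacher that knows the horizon but none of the means attains it, along with the corresponding regret bound, as the gaps shrink in fixed proportion. Without knowledge of the horizon, the share is zero. All shares refer to the limit of long horizons.

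**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Algorithms, Theory

**Keywords:** Ad hoc teamwork, bandits, regret lower bounds

## 1. INTRODUCTION

A fishing cooperative owns an old autonomous boat. Each morning, its sealed controller sends it to whichever of several coves has the best average catch in the cooperative's log. The cooperative now buys a second boat, which works nights and writes to the same log. The new boat can also reach an offshore bank that is known to be richer than any cove.

Nobody has surveyed the coves. If the new boat always goes offshore, a few unlucky catches may keep the old one away from the best cove all season. So the new boat has to do some surveying, and each night inshore costs it a night on the bank.

There is a way to lower the bill. While the old boat is stuck in a mediocre cove, it is surveying that cove, and it gives up less by doing so than the new boat would. A patient newcomer might let the mistake run for a while. It might even lead the old boat through several mediocre coves before revealing the best one. How much of the survey can be handed over in this way?

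This is the bandit of Stone and Kraus [11], with one assumption removed: the teacher no longer knows the means. They raise the issue of a teacher that must explore, and report that their dynamic program extends, under restrictions, to one that knows the distributions but not their placement. We treat unknown means and prove four results about *consistent* teachers, meaning those with subpolynomial regret on every instance.

- **A lower bound.** Averaged over placements, the teacher must itself make at least a 1 − 1/i fraction of the pulls needed to rule out the i-th best shared arm (Theorem 3.3).
- **A matching teacher.** One teacher, tuned to no instance, has logarithmic regret everywhere. It meets the bound as the gaps shrink in fixed proportion (Theorem 4.1).
- **The role of the horizon.** A teacher that does not know the horizon must make asymptotically all of these pulls itself (Theorem 5.1).
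- **The role of the averaging.** A teacher that guesses the ranking correctly can delegate almost all of them in the same small-gap limit (Theorem 5.2).

For example, take the original three-armed model with normal arms. Let Δ be the gap between the two shared arms, and let c be the advantage of the teacher's private arm over the better of them. Without the horizon R, the coefficient of log R in the regret is at least 2(c + Δ)/Δ². With it, the best placement-averaged coefficient is (1 + o(1))c/Δ² as Δ → 0, which is half as large.

Section 2 sets up the model. Section 3 proves the lower bound, and Section 4 gives the teacher that meets it. Section 5 varies what the teacher knows. Section 6 discusses earlier work, and Section 7 concludes.

## 2. FORMALISM

There are z ≥ 2 shared arms and one private arm, Arm$_*$. In each of R rounds the teacher pulls any arm, and then the learner pulls a shared arm. Our assumptions are as follows.

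- Both agents observe every pull and payoff. There are no observations at the start.
- The learner pulls a shared arm with the highest sample average. An untried arm has average ∞, and ties are broken uniformly at random.
- The shared arms are either all Bernoulli with means in (0,1), or all normal with variance 1.
- Arm$_*$ has a fixed distribution with mean $\mu_*$. The shared means are distinct and less than $\mu_*$.
- The teacher knows these facts and may randomize. Except in Section 5.1, its policy may depend on R.

An *instance* consists of means $\mu_1>\dots>\mu_z$ together with a *placement* of them in the z positions. Arm$_i$ is the arm with mean $\mu_i$, wherever it is placed. A bar over P, E or Reg denotes the average over all z! placements. For a teacher that treats the positions symmetrically, this averaging has no effect.

We use the following notation.

- $L=\log R$, $\;c=\mu_*-\mu_1$, and $\Delta_i=\mu_1-\mu_i$.
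- $d(x,y)$ is the Kullback–Leibler divergence between the distributions with means x and y, and $d_i=d(\mu_i,\mu_1)$.
- $d^+(x,y)$ equals $d(x,y)$ if $x<y$, and 0 otherwise.
- $n_i$ and $\bar x_i$ are the current number of observations and the current average of Arm$_i$.
- $N_i$ is the final value of $n_i$, and $T_i$ is the number of those pulls made by the teacher.

The regret is $R(\mu_*+\mu_1)$ minus the team's expected payoff:

$$\mathrm{Reg}_R=\sum_{i=1}^z\big(\Delta_i\,E N_i+c\,E T_i\big).\tag{1}$$

A teacher is *consistent* if $\mathrm{Reg}_R=o(R^a)$ for every instance and every $a>0$. Two constants will recur:

$$C_{\rm solo}=\sum_{i=2}^z\frac{\Delta_i+c}{d_i},\qquad C_{\rm harm}=\sum_{i=2}^z\frac{\Delta_i+(1-1/i)\,c}{d_i}.$$

We imagine that each arm's payoffs are drawn in advance, and write $\bar X_{i,k}$ for the average of the first k payoffs of Arm$_i$. Both families satisfy the standard Chernoff bounds

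$$P\big(\exists k\ge n:\ |\bar X_{i,k}-\mu_i|\ge\delta\big)\le 2e^{-n\delta^2/2},\tag{2}$$

$$P\big(k\,d^+(\bar X_{i,k},\mu_i)\ge f\big)\le e^{-f}.\tag{3}$$

We call an average *δ-accurate* if it differs from its arm's mean by less than δ.

For comparison, a teacher that knows the instance has bounded regret. It can pull Arm$_1$ when $\bar x_1\le\mu_1-\Delta_2/2$, and Arm$_*$ otherwise. Every costly round then includes a pull of an arm that is untried or whose average is not $\Delta_2/2$-accurate. By (2), the expected number of such pulls is finite.

## 3. ARBITRARY TEACHERS

This section proves limits that no consistent teacher can avoid.

### 3.1 Someone must pull every arm

The first step is the argument of Lai and Robbins [6], applied to the two agents together.

**LEMMA 3.1.** *For a consistent teacher, any instance, $i\ge2$ and $\varepsilon\in(0,1)$,*
$$P\big(N_i<(1-\varepsilon)L/d_i\big)\to0\quad\text{as }R\to\infty.$$

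**Proof.** Put $N=(1-\varepsilon)L/d_i$ and $A=\{N_i<N\}$. Choose an admissible mean $\mu'\in(\mu_1,\mu_*)$ with $(1-\varepsilon)d(\mu_i,\mu')\le(1-\varepsilon/2)d_i$. Let $P'$ be the law when the mean of Arm$_i$ is raised to $\mu'$.

On A, the learner makes at least $R-N$ pulls of other arms, each losing at least $\mu'-\mu_1$ under $P'$. Consistency therefore gives $P'(A)=o(R^{\varepsilon/4-1})$.

Let $Z_k$ be the log-likelihood ratio of P to $P'$ for the first k payoffs of Arm$_i$. Its increments have mean $d(\mu_i,\mu')$ under P. By the strong law, $\max_{k\le N}Z_k\le(1-\varepsilon/4)L$ with probability tending to 1. The likelihood ratio of the whole history is $\exp(Z_{N_i})$, so
$$P(A)\le R^{1-\varepsilon/4}P'(A)+o(1)=o(1).\qquad\square$$

### 3.2 The learner stays on Arm$_i$ at most one time in i

The learner keeps pulling Arm$_i$ only while every better arm looks no better than it. Such a history would be at least as likely if the better arms really had mean $\mu_i$. In that world the top i arms are identical, and only one of them can be the first to collect many observations. The next lemma makes this precise. It does not require consistency.

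For $j<i$ and small $\delta>0$, let
$$D_j(\delta)=d(\mu_i+\delta,\mu_j)-d(\mu_i+\delta,\mu_i).$$
As δ → 0, this tends to $d(\mu_i,\mu_j)>0$.

**LEMMA 3.2.** *Fix $i\ge2$ and an integer $K\ge1$. Let $\delta>0$ be so small that $2\delta<\mu_{i-1}-\mu_i$ and every $D_j(\delta)$ is positive. Let $A_i$ be the event that the learner pulls Arm$_i$ at some time when $n_i\ge K$. For every teacher and every R,*
$$\bar P(A_i)\le\frac1i\exp\Big(-\sum_{j<i}D_j(\delta)\Big)+2z\,e^{-K\delta^2/2}.$$

**Proof.** Fix the positions of Arm$_{i+1},\dots,$ Arm$_z$, and let S be the set of the other i positions. Let Q be the law of play when every position in S has mean $\mu_i$ and the remaining arms are unchanged. The teacher's policy is a function of the history, so Q is well defined.

For $a\in S$, let $\tau_a$ be the first moment at which the learner chooses position a while a has at least K observations. Let $E_a$ be the event that $\tau_a$ occurs and that, at that moment, every other position in S has between 1 and K − 1 observations and an average of at most $\mu_i+\delta$.

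On $E_a$, position a is the first in S to reach K observations. These events are therefore disjoint, and
$$\sum_{a\in S}Q(E_a)\le1.\tag{4}$$

Now complete the placement, with Arm$_i$ at position a, and let P be the resulting law. By (2), all averages of at least K observations are δ-accurate, except with probability $2ze^{-K\delta^2/2}$. Suppose they are, and suppose $A_i$ occurs. At $\tau_a$, greediness gives, for every $j<i$,
$$\bar x_j\le\bar x_i<\mu_i+\delta<\mu_j-\delta.$$
Hence $1\le n_j<K$, and $E_a$ occurs. Thus
$$P(A_i)\le P(E_a)+2ze^{-K\delta^2/2}.$$

The likelihood ratio of P to Q for the history up to $\tau_a$ is
$$\exp\Big(\sum_{j<i}n_j\big[d(\bar x_j,\mu_i)-d(\bar x_j,\mu_j)\big]\Big).$$
In both families, each bracket is an increasing affine function of $\bar x_j$. On $E_a$ it is at most $-D_j(\delta)<0$, and $n_j\ge1$. Therefore
$$P(E_a)\le \exp\Big(-\sum_{j<i}D_j(\delta)\Big)\,Q(E_a).$$

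Average over the completions of the placement. The position a is uniform on S, and Q does not depend on the completion. The lemma follows from (4). □

### 3.3 The teacher must pull even the worst arm

**THEOREM 3.3.** *Fix any distinct means, and for $i\ge2$ put*
$$h_i=\frac1i\exp\Big(-\sum_{j<i}d(\mu_i,\mu_j)\Big)<\frac1i.$$
*Every consistent teacher satisfies*
$$\liminf_{R\to\infty}\frac{\bar E\,T_i}{L}\ge\frac{1-h_i}{d_i}$$
*and*
$$\liminf_{R\to\infty}\frac{\overline{\mathrm{Reg}}_R}{L}\ge\sum_{i=2}^z\frac{\Delta_i+(1-h_i)c}{d_i}\ge C_{\rm harm}.$$

**Proof.** Outside $A_i$, the learner pulls Arm$_i$ at most K times, so $T_i\ge N_i-K$. Applying Lemma 3.1 to each placement gives
$$\bar E\,T_i\ge\big((1-\varepsilon)L/d_i-K\big)\big(1-\bar P(A_i)-o(1)\big).$$
Insert Lemma 3.2 and divide by L. Let R → ∞, then K → ∞, and finally δ, ε → 0. This proves the first claim.

Lemma 3.1 also gives $\bar E N_i\ge(1-o(1))L/d_i$. The second claim now follows from (1). □

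In the three-armed model, an informed teacher never benefits from pulling Arm$_2$ [11, Theorem 3.1]. A consistent uninformed teacher must, on average, make more than half of the pulls that this arm needs.

## 4. A TEACHER THAT MEETS THE BOUND

We now show that the fractions 1/i can be attained for all i at once. Fix an admissible mean $\theta<\mu_*$ and numbers $u_1>\dots>u_z$. The *small-gap limit* is
$$\mu_i=\theta+s\,u_i,\qquad s\downarrow0,$$
taken after R → ∞. In this limit, $d_i=\Theta(s^2)$ and $C_{\rm harm}=\Theta(s^{-2})$.

### 4.1 The teacher should correct mistakes slowly

Suppose first that z = 2 and that the learner has settled on Arm$_2$. That arm needs about $s^{-2}L$ pulls. Each pull by the learner costs only about s, so the teacher can afford to wait much longer than necessary. Any wait between $s^{-2}L$ and $s^{-3}L$ rounds, well inside both ends, will do.

The teacher does not know s, but it can let the learner do the timing. Arm$_1$ takes a lasting lead once it has about $s^{-2}$ observations. If the teacher supplies $(t/L)^\beta$ observations by round t, this happens around round $s^{-2/\beta}L$. That round is in the desired range whenever $2/3<\beta<1$.

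With more arms, the teacher gives each a different exponent, so that they come to light one at a time. The learner then moves to each arm that is better than all those before it. In a random order, Arm$_i$ has this property with probability 1/i.

### 4.2 Algorithm and analysis

Fix exponents $1>\beta_1>\dots>\beta_z=3/4$. Put
$$M=\lceil L^2\rceil,\qquad\delta=L^{-1/4},\qquad f=L+\log M.$$
The *patient teacher* assigns the exponents to the shared arms by a uniformly random bijection. It then follows three phases until the rounds run out.

1. In round $t\le M$, the arm with exponent β has *quota* $\lfloor(t/L)^\beta\rfloor$. If some arm has fewer observations than its quota, pull one such arm. Otherwise pull Arm$_*$.
2. After round M, let b be a most-observed shared arm, and fix $y=\bar x_b-\delta$. Take each other shared arm a in turn. Pull it as long as $n_a<M$ and $n_a\,d^+(\bar x_a,y)<f$.
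3. Pull Arm$_*$ in all remaining rounds.

**THEOREM 4.1.** *The patient teacher has regret O(log R) on every instance. In the small-gap limit, under every placement and for every $i\ge2$,*
$$\limsup_{R\to\infty}\frac{E\,T_i}{L}\le\frac{1-1/i+o(1)}{d_i},\qquad\limsup_{R\to\infty}\frac{\mathrm{Reg}_R}{L}\le(1+o(1))\,C_{\rm harm},$$
*where o(1) refers to s → 0.*

We first check that the teacher keeps up with the quotas. Each quota rises in unit steps that are at least L − 1 rounds apart. For large R, it therefore rises at most once in any z + 1 consecutive rounds. Each teaching pull removes one unit of shortfall. So an unbroken run of teaching rounds in Phase 1 lasts at most z rounds, and no arm is ever more than one observation short. Throughout round $t\le M$, the arm with exponent β thus has
$$\text{more than }(t/L)^\beta-2\text{ observations.}\tag{5}$$
Also, the teacher makes at most $z(M/L)^{\beta_1}=o(L)$ pulls of shared arms in Phase 1.

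Let $\Lambda_i$ be the number of times the learner pulls Arm$_i$ in Phase 1, and let $p_i=P(\Lambda_i<L/d_i)$.

**LEMMA 4.2.** *On every instance, as R → ∞, we have $E\,T_i\le p_iL/d_i+o(L)$ for $i\ge2$, and*
$$\frac{\mathrm{Reg}_R}{L}\le\sum_{i=2}^z\Big[\frac{(\Delta_i+c)\,p_i}{d_i}+A\big(\Delta_i+\Delta_i^{-5/3}\big)\Big]+o(1),$$
*where A is an absolute constant.*

**Proof.** We first show that rare events contribute little. Let F be the event that both of the following hold:

- All averages of at least M/z observations are δ-accurate.
- $k\,d^+(\bar X_{1,k},\mu_1)<f$ for every $k\le M$.

By (2) and (3),
$$P(F^c)\le 2z\,e^{-L^{3/2}/(2z)}+Me^{-f}=O(1/R).$$
So $F^c$ contributes O(1) to the regret and to each $E\,T_i$.

Arm b has at least M/z observations, so on F we have $y<\mu_1$. If $b\ne1$, then $d^+(\bar x_1,y)\le d^+(\bar x_1,\mu_1)$, and Phase 2 brings Arm$_1$ up to M observations. In either case, Arm$_1$ enters Phase 3 with at least M/z observations. For large R, the learner then pulls another arm only while that arm has fewer than M/z observations. Phases 1 and 2 last O(M) rounds, so on F there are O(M) costly pulls in all.

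Let G be the event that all averages of at least $L^{2/3}$ observations are δ-accurate. By (2),
$$P(G^c)\le2z\,e^{-L^{1/6}/2}=o(1/M).$$
So $F\cap G^c$ contributes o(1).

Now suppose that G holds and R is large. By (5), from round M/4 onward every shared arm has more than $(L/4)^{3/4}-2\ge L^{2/3}$ observations. From then until the end of play, the learner pulls only Arm$_1$. Hence $b=1$ and $y>\mu_1-2\delta$. In Phase 2, the teacher pulls Arm$_i$ only while
$$n_i<\frac{f}{d(\mu_i+\delta,\mu_1-2\delta)}=(1+o(1))\frac{L}{d_i}.$$
Thus on G we have $T_1=o(L)$ and $T_i\le(L/d_i-\Lambda_i)^++o(L)$. This proves the bound on $E\,T_i$, and it gives
$$\mathrm{Reg}_R\le\sum_{i=2}^z\big[(\Delta_i+c)\,p_iL/d_i+\Delta_i\,E\Lambda_i\big]+o(L).$$

It remains to bound $E\Lambda_i$. Let κ be the least $k\ge1$ such that all averages of at least k observations of Arm$_1$ and of Arm$_i$ are $\Delta_i/2$-accurate. By (5), the learner does not pull Arm$_i$ in any round $t\ge L(\kappa+2)^{4/3}$ of Phase 1. By (2), $P(\kappa>k)\le4e^{-k\Delta_i^2/8}$. Therefore
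$$E\Lambda_i\le L\,E\big[(\kappa+2)^{4/3}\big]\le A\,L\big(1+\Delta_i^{-8/3}\big).\qquad\square$$

### 4.3 The learner's first choice is nearly uniform

Before round ⌈L⌉ all quotas are zero, so the learner acts unaided. Given an integer K, say that the opening *selects* an arm if every other shared arm has at most K observations at the start of round ⌈L⌉. For large R, at most one arm is selected.

**LEMMA 4.3.** *For every η > 0 there is a K such that, for all sufficiently small s and all R, each shared arm is selected with probability at least 1/z − η.*

**Proof.** Let the unaided learner run forever, and first take s = 0. Each arm's running average converges to θ. It also falls below θ at some time, because a centered nondegenerate random walk oscillates. Almost surely, then, its minimum is below θ and is attained at a last index $k_a$.

Consider the first time the learner pulls some arm a that has exactly $k_a$ observations. Such a time exists, because some arm is pulled infinitely often. At that time, all other averages are at most the minimum for a. Afterwards the average of a is always strictly above this minimum. So the learner stays on a forever, and the other averages remain below θ. By symmetry, each arm plays this role with probability 1/z.

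Hence there is a ρ > 0 such that, for all large K, the following event has probability at least $1/z-\eta/3$: arm a is the first to reach K observations, and all other averages are then at most $\theta-2\rho$. Choose such a K with $2e^{-K\rho^2/2}\le\eta/3$.

This event depends only on the tie-breaking and on the first K payoffs of each arm. The law of those payoffs is continuous in s in total variation. For small s, the event therefore has probability at least $1/z-2\eta/3$, and all means exceed $\theta-\rho$. By (2), except with probability η/3, every average of at least K observations of a exceeds $\theta-2\rho$. When both events hold, the learner never leaves a. □

### 4.4 The learner explores every record arm

If the opening selects Arm$_J$, list Arm$_J$ first and then the other shared arms in decreasing order of exponent. Let $B_i$ be the event that some arm is selected and that Arm$_i$ precedes all better arms in this list.

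**LEMMA 4.4.** *For every fixed K and $i\ge2$,*
$$\lim_{s\to0}\ \limsup_{R\to\infty}\ P\big(B_i\text{ and }\Lambda_i<L/d_i\big)=0.$$

**Proof.** There are finitely many choices of J and of the assignment of exponents. Fix one choice for which Arm$_i$ precedes all better arms. The probabilities below are unconditional probabilities of events about the pre-drawn payoffs, so a union bound over the choices will finish the proof.

Call Arm$_i$ and the arms before it *early*, and the others *late*. Arm$_1$ is late, and Arm$_i$ is the best early arm. Let $\beta^-$ be the largest exponent of a late arm. Choose $\gamma\in(\beta^-,1)$ smaller than the exponent of every early arm other than Arm$_J$. Put
$$x=s^{-2/\gamma},\qquad m=\lceil(2x)^{\beta^-}\rceil.$$
As s → 0, we have $s^2x\to\infty$, $m\to\infty$ and $s^2m\to0$.

Let $g=\Theta(s)$ be half the smallest difference between two shared means. Define the *window* to be the rounds t with $xL\le t\le2xL$. For small s and large R, it lies in Phase 1 and after the opening.

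*Early arms are accurate.* From round ⌈L⌉ on, Arm$_J$ has at least L/2 observations. By (2), its averages are then all g-accurate, with probability tending to 1 as R → ∞.

Any other early arm has an exponent β > γ. By (5), it has more than $x^\beta-2$ observations throughout the window. Since $s^2x^\beta\to\infty$, its averages there are all g-accurate, with probability tending to 1 as s → 0. On these events, Arm$_i$ has the strictly highest average among the early arms throughout the window.

*Late arms get stuck.* Fix an integer B > 1. For a late Arm$_a$, consider the event that
$$k(\bar X_{a,k}-\mu_a)\le-\sqrt m\quad\text{for some }k\in[m,Bm].\tag{6}$$
Let $\sigma^2>0$ be the payoff variance at mean θ, and let W be standard Brownian motion. We apply Donsker's theorem for triangular arrays, whose Lindeberg condition holds in both families. As s → 0, the probability of (6) tends to
$$P\Big(\min_{1\le v\le B}\sigma W_v\le-1\Big).$$
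This tends to 1 as B → ∞.

Suppose that (6) holds at index k. Since $s\sqrt m\to0$, for small s we have
$$\bar X_{a,k}\le\mu_a-\frac1{B\sqrt m}<\mu_z-g.$$
At the end of the opening, Arm$_a$ has at most $K\le m\le k$ observations. It cannot pass k observations before the window ends. When it has exactly k, the teacher does not pull it, because its quota is at most m. The learner does not pull it either, because the average of Arm$_J$ exceeds $\mu_z-g$.

*Conclusion.* On all these events, the learner pulls late arms at most zBm times in the window, and otherwise it pulls Arm$_i$. So
$$\Lambda_i\ge xL-1-zBm.$$
Here m does not depend on R, and $x\,d_i\to\infty$. Hence $\Lambda_i\ge L/d_i$ for small s and large R. Let R → ∞, then s → 0, and then B → ∞. □

**Proof of Theorem 4.1.** Lemma 4.2 gives logarithmic regret on every instance.

The exponents are independent of the opening. If Arm$_i$ is selected, then $B_i$ holds. If one of the z − i worse arms is selected, then $B_i$ holds with conditional probability 1/i. By Lemma 4.3,
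$$P(B_i)\ge\Big(\frac1z-\eta\Big)\Big(1+\frac{z-i}{i}\Big)=\frac{1-z\eta}{i}.$$
Since η is arbitrary, Lemma 4.4 gives $\limsup_R p_i\le1-1/i+o(1)$ as s → 0.

Substitute this into Lemma 4.2. The terms containing A total $O(s^{-5/3})$, whereas $C_{\rm harm}=\Theta(s^{-2})$. Both claims follow. □

## 5. LESS AND MORE KNOWLEDGE

The patient teacher uses the horizon, and the lower bound averages over placements. Neither feature can be dropped.

### 5.1 Without the horizon, nothing can be delegated

**THEOREM 5.1.** *If a consistent teacher uses the same policy for every R, then on every instance and for every $i\ge2$,*
$$\liminf_{R\to\infty}\frac{E\,T_i}{L}\ge\frac1{d_i},\qquad\liminf_{R\to\infty}\frac{\mathrm{Reg}_R}{L}\ge C_{\rm solo}.$$

**Proof.** Run the policy forever. Arm$_1$ is pulled infinitely often almost surely, since otherwise the regret would be linear. Thus $\bar x_1\to\mu_1$.

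If the learner pulled Arm$_i$ infinitely often, we would have $\bar x_i\to\mu_i<\mu_1$, contradicting greediness. So the learner's total number $Y_i$ of pulls of Arm$_i$ is almost surely finite, and it does not depend on R.

Since $T_i\ge N_i-Y_i$, Lemma 3.1 shows that $T_i\ge(1-2\varepsilon)L/d_i$ with probability tending to 1. Both claims follow, using (1). □

For z = 2, the ratio $C_{\rm harm}/C_{\rm solo}$ tends to 1/2 in the small-gap limit. For larger z, if the gaps $\Delta_2,\dots,\Delta_z$ have ratios close to 1, the fraction saved in this limit is close to
$$\frac{1}{z-1}\Big(\frac12+\frac13+\dots+\frac1z\Big).$$

### 5.2 With a correct guess, almost everything can be delegated

Suppose the teacher has a guess at the ranking of the positions. We change the patient teacher in two ways. It pulls the supposedly worst arm in each of the first $\lceil\sqrt L\rceil$ rounds. It also assigns $\beta_1,\dots,\beta_z$ in order from the supposedly worst arm to the supposedly best.

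**THEOREM 5.2.** *This teacher has regret O(log R) on every instance. If its guess is correct, then in the small-gap limit*
$$\limsup_{R\to\infty}\frac{E\,T_i}{L}=o(1/d_i)\quad(i\ge2),\qquad\limsup_{R\to\infty}\frac{\mathrm{Reg}_R}{L}=o(C_{\rm harm}).$$

**Proof.** The extra pulls number o(L) and occur while all quotas are zero. The proofs of Lemmas 4.2 and 4.4 are unaffected by them, and do not use the randomness of the exponents. In particular, the regret is always logarithmic.

Suppose the guess is correct. If the opening selects Arm$_z$, then every $B_i$ holds. It therefore suffices to show that, for any η > 0 and a suitable K, this happens with probability at least 1 − η for small s and large R.

Choose H > 0 with $2ze^{-H^2/2}\le\eta/2$. For $a<z$, let $k_a$ be the first k with $\bar X_{a,k}\le\mu_z-H/\sqrt k$. At s = 0, the law of the iterated logarithm shows that, almost surely, $\bar X_{a,k}\le\theta-(H+1)/\sqrt k$ for some k. By continuity in total variation, there is a K such that for small s all the $k_a$ are at most K, with probability at least $1-\eta/2$.

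Each $k_a$ is independent of the payoffs of Arm$_z$. By (2), except with probability $2e^{-H^2/2}$, every average of at least $k_a$ observations of Arm$_z$ exceeds $\bar X_{a,k_a}$.

Take R with $\sqrt L\ge K$. By the time the learner has pulled Arm$_a$ a total of $k_a$ times, the teacher has pulled Arm$_z$ at least $k_a$ times. So the learner does not return to Arm$_a$ during the opening, and Arm$_z$ is selected. □

By Theorem 3.3, what this teacher gains over $C_{\rm harm}$ when its guess is right must be paid back under the other placements.

## 6. RELATED WORK

The closest work is that of Stone and Kraus [11], who introduced the model, proved structural rules for an informed teacher, and gave a dynamic program for discrete arms. A journal treatment appears in [10], and Barrett and Stone [2] extend the model to discounted infinite play. The uncertain teacher mentioned in [11] knows the set of distributions. Lemma 3.2 applies to that teacher too. Our logarithmic lower bounds additionally require good performance on every set of means.

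Lai and Robbins [6] determined how often a consistent agent must sample each inferior arm, and Lemma 3.1 is their argument. For a single agent, their constant can be attained without knowing the horizon [3]. Our question is how those samples can be divided between two agents, and its answer does depend on knowing the horizon.

Wang and Huang [12] study a controller that pays greedy players to explore. They prove a logarithmic lower bound on payments for certain Bernoulli instances and match it in order of magnitude. Our teacher can influence its teammate only by supplying data, and our bounds identify the leading constant for small gaps. Jung, Kannan and Lutz [5] show that a free rider can have bounded regret by observing an agent that explores sufficiently. Our results measure how much can be obtained from an agent that is purely greedy. Banihashem et al. [1] quantify the tendency of greedy agents to settle on a wrong arm, which is the tendency our teacher puts to use.

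Several of our tools are borrowed. Averaging over permutations of an instance is used in lower bounds for best-arm identification, for example by Simchowitz, Jamieson and Recht [9]. Sparse forced sampling goes back to Robbins [8]. Phase 2 is a sequential test of the kind studied by Garivier, Kaufmann and Lattimore [4]. The probability 1/i is familiar from the theory of records [7]. To our knowledge, the new elements are the proof that no adaptive teacher beats this probability and the staggered schedule that attains it without knowing the gaps.

## 7. DISCUSSION AND CONCLUSION

A teacher that must learn alongside a greedy teammate can profit from leaving the teammate's mistakes uncorrected for a while. For Bernoulli and unit-variance normal arms, we have determined how far this can go in the small-gap limit. The teammate's share of the necessary exploration of Arm$_i$ is 0 if the horizon is unknown. It is 1/i, on average over placements, if the horizon is known. It is 1 if the teacher also guesses the ranking correctly.

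The lower bounds hold for all distinct means. The matching upper bound is proved only when the horizon tends to infinity first and the gaps then shrink in fixed proportion. We do not determine the optimal constant at a fixed gap, and we make no claim that the patient teacher is the best choice at moderate horizons. Both questions remain open, as does the corresponding limit for teammates that explore a little on their own.
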